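# Trakhtenbrot's Theorem in One Reduction

Claude

*Autonomous unpublished manuscript*

### A Constructive Proof by Reading Strings off Digraphs

**Abstract.** We give a short constructive proof that the binary Post correspondence problem many-one reduces to finite satisfiability of first-order logic without equality. It applies to every signature containing a relation symbol of arity at least two, or a unary relation symbol and a function symbol of arity at least two. This is the form of Trakhtenbrot's theorem established by Kirst and Larchey-Wendling. Our proof uses a first-order way of reading binary strings off sets of vertices that is unambiguous in *every* finite digraph. A vertex can then represent a pair of strings by its two neighbourhoods. No axioms for strings, order or equality are needed, and neither are quotients or intermediate signatures.

## 1 Introduction

Church and Turing showed that first-order validity is undecidable, and Trakhtenbrot [16] showed that restricting attention to finite models does not help. The sharp form of his theorem says how little vocabulary this takes. Even without equality, finite satisfiability (FSAT) is undecidable given one binary relation, or one binary function and one unary relation.

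The usual proofs have two stages [1, 9]. They first describe computations in a convenient signature and then translate that signature into a small one. Kirst and Larchey-Wendling [6, 7] carry out both stages constructively, starting from the binary Post correspondence problem (BPCP). Most of their work lies in the second stage. It removes equality, quotients models by first-order indistinguishability, eliminates function symbols, merges relation symbols, and encodes tuples as hereditarily finite sets.

The closest earlier work, and the simplest proof we know of, is that of Hostert, Dudenhefner and Kirst [5]. They reach one binary relation directly, by axiomatising a finite fragment of arithmetic with its order and pairs. However, they start from Diophantine constraints, whose hardness rests on the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [8]. Other routes to one binary relation start from context-free grammars [15], the $\forall\exists\forall$ prefix class [11], or tilings [14]. These obtain further restrictions, such as three variables, but again introduce auxiliary symbols and then eliminate them.

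We go directly from BPCP to the target signature. Instead of forcing a model to look like a structure of strings, we read strings off an arbitrary digraph. A set of vertices begins with 1 if some member has an edge to every member. It begins with 0 if some member has an edge from no member. These two cases exclude each other, and deleting the witnesses exposes the next letter.

This reading is a directed variant of the familiar dismantling of threshold graphs by deleting dominating or isolated vertices [2], and the digraphs we use for strings are Ferrers relations [13]. Encoding Post's problem in first-order logic goes back to Floyd (see [10, 4]). Attaching the two components of a pair by incoming and outgoing edges already occurs in [5].

The paper contributes:

- a reduction from BPCP to FSAT over one binary relation, verified in three elementary lemmas;
- the full undecidability theorem of [6], including its function case, from the same sentence and the same digraph;
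- as a by-product, a short proof of the known fact that three variables suffice.

Section 2 fixes the setting and Section 3 introduces the reading of strings. Section 4 gives the reduction, Section 5 derives the full theorem, and Section 6 compares the proof with its predecessors. The positive half of the classification in [6] is independent of all this, and Appendix A proves it by standard arguments.

## 2 Finite Satisfiability in Constructive Type Theory

We use the definitions of [6] and argue in constructive type theory without axioms. A classical reader may read types as sets and ignore the remarks on decidability of relations in finite models.

A type is *finite* if some list contains all its elements, possibly with repetitions. A predicate is *decidable* if it is given by a Boolean function, and a type is *discrete* if its equality is decidable. Finite types need not be discrete. Connectives and quantification over finite types preserve decidability. We write $\mathbb F_n$ for $\{0,\dots,n-1\}$.

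**Definition 1.** A predicate $p$ *reduces* to a predicate $q$, written $p\preceq q$, if there is a function $F$ with $p\,x\leftrightarrow q\,(F\,x)$ for all $x$.

Our reductions are explicit structural recursions, so they are also computable in the classical sense.

Strings are finite lists over $\{0,1\}$. We write $\varepsilon$ for the empty string, $st$ for concatenation and $|s|$ for length.

**Definition 2.** Let $R$ be a list of *cards*, that is, pairs $s/t$ of strings. Derivability $R\triangleright s/t$ is defined inductively by

$$\frac{s/t\in R}{R\triangleright s/t}\qquad\qquad\frac{s/t\in R\qquad R\triangleright u/v}{R\triangleright su/tv}$$

and $\mathsf{BPCP}\,R$ means that $R\triangleright w/w$ for some $w$.

Equivalently, some sequence of $K\ge1$ cards from $R$ satisfies $s_1\cdots s_K=t_1\cdots t_K$. The halting problem for Turing machines reduces to BPCP [12, 3]. This is what makes a reduction from BPCP an undecidability result, but none of our proofs uses it.

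A *signature* $\Sigma$ consists of a type of function symbols and a type of relation symbols, with an arity for each symbol. These types need not be finite or discrete. Formulas are built from relational atoms and $\bot$ by $\to,\land,\lor,\forall,\exists$. There is no built-in equality. A *model* consists of a domain, an interpretation of all symbols and a variable assignment, and satisfaction is defined as usual.

**Definition 3.** $\mathsf{FSAT}(\Sigma)\,\varphi$ holds if $\varphi$ is satisfied by a $\Sigma$-model whose domain is finite and whose relations are decidable.

## 3 Reading Strings off Digraphs

By a *digraph* we mean a finite type $D$ with a decidable binary relation $E$. Loops are allowed. Fix a digraph and a list $l$ containing all its vertices.

A *set* is a decidable predicate on $D$, and $X=Y$ means that $X$ and $Y$ have the same members. Let $\#X$ be the number of entries of $l$ that lie in $X$, counted with repetitions. All notions below respect equality of sets, and none refers to equality of vertices.

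**Definition 4.** The *1-heads* and *0-heads* of a set $X$ are the members of

$$H_1(X):=\{z\in X\mid \forall z'\in X.\ E\,z\,z'\},\qquad H_0(X):=\{z\in X\mid \forall z'\in X.\ \neg E\,z'\,z\}.$$

The relation $X\xrightarrow{s}Y$, "reading $s$ off $X$ leaves $Y$", is defined by recursion on $s$, where $b$ is a letter:

$$X\xrightarrow{\varepsilon}Y\ :=\ (X=Y),\qquad\quad X\xrightarrow{bs}Y\ :=\ \bigl(\exists z.\ z\in H_b(X)\bigr)\ \land\ \bigl(X\setminus H_b(X)\xrightarrow{s}Y\bigr).$$

**Lemma 5.** *In every digraph:*

1. *if $X\xrightarrow{s}Y$ and $Y\xrightarrow{t}Z$, then $X\xrightarrow{st}Z$;*
2. *if $X\xrightarrow{s}Y$, then $|s|+\#Y\le\#X$;*
3. *if $X\xrightarrow{s}Y$ and $X\xrightarrow{t}Y$, then $s=t$.*

*Proof.* Each item is proved by induction on $s$. Item (1) only unfolds the definition. For (2), a $b$-head of $X$ lies in $X$ and occurs in $l$, so its existence gives $\#(X\setminus H_b(X))<\#X$.

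For (3), if one of the strings is empty, then $X=Y$, and the other is empty by (2). Otherwise $s=bs'$ and $t=ct'$, and $X$ has both a $b$-head and a $c$-head. A 1-head $z$ and a 0-head $z'$ of $X$ would satisfy both $E\,z\,z'$ and $\neg E\,z\,z'$. Hence $b=c$, and the induction hypothesis for $X\setminus H_b(X)$ gives $s'=t'$. ∎

Reading a fixed string is first-order. Indeed, suppose that membership in $X$ and in $Y$ is expressed by formulas over $E$, possibly with parameters. Then the same holds for $H_b(X)$ and $X\setminus H_b(X)$, and $X=Y$ is the formula $\forall z.\ z\in X\leftrightarrow z\in Y$. So for each $s$, unfolding Definition 4 computes an equality-free formula expressing $X\xrightarrow{s}Y$.

## 4 Trakhtenbrot's Theorem for One Binary Relation

Fix a list $R$ of cards. Every vertex $x$ of a digraph determines two sets,

$$\mathrm{In}\,x:=\{z\mid E\,z\,x\},\qquad \mathrm{Out}\,x:=\{z\mid E\,x\,z\}.$$

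Informally, they hold the upper and the lower string that remain to be covered by cards. We use the following abbreviations for formulas, the last two with a parameter $m$:

$$\begin{aligned}
x\xrightarrow{s/t}y\ &:=\ (\mathrm{In}\,x\xrightarrow{s}\mathrm{In}\,y)\land(\mathrm{Out}\,x\xrightarrow{t}\mathrm{Out}\,y)\\
\mathrm{bal}\,x\ &:=\ (\mathrm{In}\,x=\mathrm{Out}\,x) &&(x\text{ is balanced})\\
\mathrm{act}\,x\ &:=\ \neg E\,m\,x &&(x\text{ is active})\\
\mathrm{step}\,x\ &:=\ \exists y.\ \mathrm{act}\,y\land\bigvee_{s/t\in R}x\xrightarrow{s/t}y &&(\text{a card can be played at }x).
\end{aligned}$$

An empty disjunction is $\bot$. Our sentence says that play can start at a balanced vertex and can continue until it reaches a balanced vertex:

$$\varphi_R\ :=\ \exists m.\ \mathrm{bal}\,m\ \land\ \mathrm{step}\,m\ \land\ \forall x.\,\bigl(\mathrm{act}\,x\to\mathrm{bal}\,x\lor\mathrm{step}\,x\bigr).$$

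**Theorem 6.** *$\mathsf{BPCP}\preceq\mathsf{FSAT}(\Sigma_E)$, where $\Sigma_E$ consists of one binary relation symbol $E$.*

*Proof.* Map $R$ to $\varphi_R$. Lemmas 7 and 8 give the two directions. ∎

**Lemma 7.** *If $\mathsf{BPCP}\,R$, then $\varphi_R$ holds in a discrete digraph with at least two vertices.*

*Proof.* Take cards $s_1/t_1,\dots,s_K/t_K$ from $R$, with $K\ge1$, such that

$$s_1\cdots s_K=t_1\cdots t_K=w_0\cdots w_{n-1},$$

where the $w_i$ are letters. For $0\le k\le K$ put $\alpha_k:=|s_1\cdots s_k|$ and $\beta_k:=|t_1\cdots t_k|$.

The domain is $\mathbb F_n+\mathbb F_{K+1}$. We call its elements *positions* $0,\dots,n-1$ and *stages* $p_0,\dots,p_K$. There are no edges between stages. For positions $i,j$ we set

$$E\,i\,j:=i<j\lor(i=j\land w_i=1),\qquad E\,i\,p_k:=\alpha_k\le i,\qquad E\,p_k\,i:=\beta_k\le i.$$

Let $S_a$ be the set of positions $i\ge a$, so that $\mathrm{In}\,p_k=S_{\alpha_k}$ and $\mathrm{Out}\,p_k=S_{\beta_k}$.

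Let $a<n$. Every position $i>a$ satisfies $E\,a\,i$ and $\neg E\,i\,a$, and $a$ has a loop exactly when $w_a=1$. Hence $H_{w_a}(S_a)=\{a\}$, and so $S_a\xrightarrow{w_a}S_{a+1}$. By Lemma 5(1),

$$S_a\xrightarrow{w_a\cdots w_{c-1}}S_c\qquad\text{for all }a\le c\le n.$$

In particular, $p_k\xrightarrow{s_{k+1}/t_{k+1}}p_{k+1}$ for all $k<K$.

Now take $m:=p_0$. Both its neighbourhoods are the set $S_0$ of all positions, so $m$ is balanced and the active vertices are exactly the stages. Thus $\mathrm{step}\,p_k$ holds for all $k<K$, including $k=0$. The remaining stage $p_K$ is balanced because $\alpha_K=\beta_K$. ∎

**Lemma 8.** *If $\varphi_R$ holds in some digraph, then $\mathsf{BPCP}\,R$.*

*Proof.* We can decide whether $\varepsilon/\varepsilon\in R$. If so, that card is a solution. So assume $|s|+|t|>0$ for all $s/t\in R$, and let $m$ witness $\varphi_R$. We claim:

> If $\mathrm{step}\,x$, then there are strings $u,v$ and a balanced vertex $y$ with $R\triangleright u/v$ and $x\xrightarrow{u/v}y$.

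We use strong induction on the natural number $\#\mathrm{In}\,x+\#\mathrm{Out}\,x$. From $\mathrm{step}\,x$ we get a card $s/t\in R$ and an active vertex $x'$ with $x\xrightarrow{s/t}x'$. The last conjunct of $\varphi_R$ leaves two cases.

- If $x'$ is balanced, take $u/v:=s/t$ and $y:=x'$.
- If $\mathrm{step}\,x'$, the induction hypothesis applies to $x'$ by Lemma 5(2). It gives $R\triangleright u'/v'$ and a balanced $y$ with $x'\xrightarrow{u'/v'}y$. Then $R\triangleright su'/tv'$, and $x\xrightarrow{su'/tv'}y$ by Lemma 5(1).

Apply the claim to $m$. Since $m$ and $y$ are both balanced, we obtain $\mathrm{In}\,m\xrightarrow{u}\mathrm{In}\,y$ and $\mathrm{In}\,m\xrightarrow{v}\mathrm{In}\,y$. Lemma 5(3) gives $u=v$, so $R\triangleright u/u$. ∎

## 5 Trakhtenbrot's Theorem for General Signatures

It remains to express $E$ by an atom of the given signature.

**Theorem 9 (Full Trakhtenbrot).** *Let $\Sigma$ be a signature containing*

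- *(a) a relation symbol $P$ of arity at least two, or*
- *(b) a unary relation symbol $Q$ and a function symbol $f$ of arity at least two.*

*Then $\mathsf{BPCP}\preceq\mathsf{FSAT}(\Sigma)$.*

*Proof.* Let $\theta(x,y)$ be $P(x,y,\dots,y)$ in case (a) and $Q(f(x,y,\dots,y))$ in case (b). Map $R$ to the sentence $\varphi_R^\theta$ obtained from $\varphi_R$ by writing $\theta$ in place of $E$. A $\Sigma$-model satisfies $\varphi_R^\theta$ exactly when the relation defined in it by $\theta$ satisfies $\varphi_R$. In a finite model with decidable relations, this relation forms a digraph. So $\mathsf{FSAT}(\Sigma)\,\varphi_R^\theta$ implies $\mathsf{BPCP}\,R$ by Lemma 8.

Conversely, assume $\mathsf{BPCP}\,R$. Lemma 7 gives a discrete digraph $(D,E)$ satisfying $\varphi_R$, with vertices $p_0\ne p_1$. We interpret $\Sigma$ on $D$ as follows:

- every relation symbol of arity at least two holds of $(x,y,\dots)$ iff $E\,x\,y$;
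- every unary relation symbol holds of $x$ iff $x=p_1$;
- every function symbol of arity at least two maps $(x,y,\dots)$ to $p_1$ if $E\,x\,y$, and to $p_0$ otherwise.

Nullary relation symbols are false. The remaining function symbols and all variables take the value $p_0$. This definition inspects only arities, so it does not need $\Sigma$ to be discrete. The model is finite, its relations are decidable, and in both cases $\theta$ defines $E$. Hence it satisfies $\varphi_R^\theta$. ∎

This completes the proof of the main theorem. A small change also gives undecidability with three variables, which is known from [15, 11, 14].

**Corollary 10.** *Under the assumptions of Theorem 9, the reduction can be chosen to produce sentences with only three variable names.*

*Proof.* Redefine $\mathrm{act}\,x:=\forall z.\ E\,z\,x\to\neg\,\mathrm{bal}\,z$. The proof of Lemma 8 does not depend on the definition of $\mathrm{act}$.

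In Lemma 7, use the solution twice in succession, so that $n\ne1$. Every position is then joined to another position in one direction only, so no position is balanced. The stages are active because their in-neighbours are positions. The positions are inactive because they have the balanced in-neighbour $p_0$. So that proof goes through as well.

The abbreviations no longer mention $m$, which can therefore be renamed to $x$. When $x\xrightarrow{s/t}y$ is unfolded, each set $X$ being read is given by a formula "$z\in X$" with free variables among $x,z$. We can thus use $y$ for the bound variable $z'$ of Definition 4, expressing "$y\in X$" by exchanging $y$ and $z$ throughout. The instances of $\mathrm{bal}$ and $\mathrm{act}$ are likewise obtained by permuting $x,y,z$. Replacing $E$ by $\theta$ adds no variables. ∎

## 6 Discussion

The proof of Theorem 9 consists of Lemmas 5, 7 and 8 and the substitution of one atom. It relies on no cited result. The table shows what becomes of the ingredients of [6].

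| Ingredient of [6] | Counterpart here |
|---|---|
| Injectivity and disjointness axioms for strings, with an overflow value | No set has both a 0-head and a 1-head |
| Order axioms, and well-foundedness by the pigeonhole principle | Induction on $\#\mathrm{In}\,x+\#\mathrm{Out}\,x$ |
| Elimination of equality, and a quotient by indistinguishability, decided through a fixpoint | Not needed, since only sets are compared |
| Elimination of functions and merging of relations | Not needed, since $E$ is the only symbol |
| Tuples in hereditarily finite sets | The two neighbourhoods of a vertex |
| A new domain and relativised quantifiers for the function case | A two-valued function on the same domain |

Like [5], we avoid signature compression. We also avoid the DPRM theorem and the axiomatisation of numbers, order and pairs. The reason is that Lemma 5 holds in every digraph, so nothing has to be shown about the shape of a model before a solution is extracted from it.

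There is a price in formula size. Definition 4 mentions $X$ several times, so $\varphi_R$ grows exponentially with the length of the strings in $R$. This does not matter for many-one reducibility. We also do not address validity or provability over arbitrary models, which [5] treats as well. Finally, unlike the proofs in [5, 6, 7], ours has not been checked in a proof assistant. Since it uses the same definitions as [6], mechanising it in their library would be a natural next step.

## A Enumerability and Decidability

Kirst and Larchey-Wendling complement Theorem 9 with positive results. The standard arguments below (cf. [1]) show that these do not need the quotient by indistinguishability either. All models here have decidable relations. A signature is discrete, or enumerable, if both its types of symbols are.

**Lemma 11.** *Let $\Sigma$ be discrete. Then $\mathsf{FSAT}(\Sigma)\,\varphi$ holds iff $\varphi$ has a model on $\mathbb F_n$ for some $n\ge1$. For given $\varphi$ and $n\ge 1$, the existence of such a model is decidable.*

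*Proof.* Take a finite model of $\varphi$ with domain $D$ and assignment $\rho$. A list of its elements gives a surjection $\pi:\mathbb F_n\to D$ with $n\ge1$. Put $P'(\vec v):=P(\pi\vec v)$. For the function symbols and free variables of $\varphi$, choose values such that $\pi(f'(\vec v))=f(\pi\vec v)$ and $\pi(\rho'x)=\rho x$, and use $0$ elsewhere. These are finitely many choices with discrete indices, made in the proof of a proposition, so they need no axiom. Now $\pi$ commutes with evaluation of the terms of $\varphi$. Induction on subformulas, using surjectivity at quantifiers, shows that the new model satisfies $\varphi$. The converse is immediate.

On $\mathbb F_n$ there are finitely many tables for the symbols and free variables of $\varphi$. As $\Sigma$ is discrete, each choice of tables extends to a model by default values, and we can evaluate $\varphi$ in all of these models. ∎

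**Theorem 12.** *$\mathsf{FSAT}(\Sigma)$ is*

1. *enumerable if $\Sigma$ is discrete and enumerable;*
2. *decidable if $\Sigma$ is discrete and all arities are at most one;*
3. *decidable if the relation symbols form a discrete type and are all nullary.*

*Proof.* For (1), enumerate the pairs $(\varphi,n)$ and apply the test of Lemma 11. In (3), formulas contain no terms and quantifiers are vacuous, so truth tables suffice.

For (2), by Lemma 11 it suffices to compute from $\varphi$ a bound on the size of a smallest model. Take a model of $\varphi$ on $\mathbb F_n$, and let $d$ be the maximal nesting depth of unary function symbols in $\varphi$. Write $x\sim_k y$ if $P(\tau x)\leftrightarrow P(\tau y)$ for every unary relation symbol $P$ of $\varphi$ and every composite $\tau$ of at most $k$ unary function symbols of $\varphi$. Then $x\sim_{k+1}y$ implies $x\sim_k y$ and $fx\sim_k fy$ for each unary $f$ of $\varphi$. The equivalence $\sim_d$ is decidable and has at most $2^c$ classes, where $c$ is the number of pairs $(P,\tau)$ in its definition.

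Let $r\,x$ be the least element of the $\sim_d$-class of $x$. On the image of $r$, restrict the relations and interpret each function symbol $f$, including constants, by $r\circ f$. By induction, a subterm of $\varphi$ of depth $k$ has $\sim_{d-k}$-related values under any assignment $\rho$ in the old model and under $r\circ\rho$ in the new one. So the atoms of $\varphi$ keep their truth values. Since $r$ maps onto the new domain, all subformulas do too. Thus $\varphi$ has a model with at most $2^c$ elements. ∎
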